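\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}

\title{A short proof of exponential synchronization on a hemisphere for identical high-dimensional Kuramoto oscillators under rooted digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Zhu proved that identical high-dimensional Kuramoto oscillators synchronize exponentially if their digraph has a spanning tree and their initial states lie in an open hemisphere. In this paper, that theorem is deduced from one entrywise inequality for the Gram matrix of the states. The inequality first makes all inner products nonnegative within an explicit time, and then drives them to one at a rate independent of the initial states. No earlier synchronization or consensus theorem is used. Finally, an example illustrates the two stages.
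\end{abstract}

\section{Introduction}

The Kuramoto model \cite{kuramoto} is a standard setting for the study of synchronization. On a network of $m$ oscillators with weights $a_{ij}\ge0$ and gain $k>0$, it reads
\[
\dot\theta_i=\omega_i+k\sum_{j=1}^m a_{ij}\sin(\theta_j-\theta_i),\qquad i=1,\dots,m.
\]
Replacing the phases by unit vectors $r_i\in\mathbf R^n$, and the frequencies by skew-symmetric matrices $\Omega_i$, gives the high-dimensional Kuramoto model, or Lohe model \cite{olfati,lohe}:
\begin{equation}\label{general}
\dot r_i=\Omega_i r_i+k\sum_{j=1}^m a_{ij}\bigl(r_j-(r_i^\T r_j)r_i\bigr),\qquad i=1,\dots,m.
\end{equation}
The oscillators are called identical if all the $\Omega_i$ are equal.

Consider identical oscillators that start in an open hemisphere, on a digraph with a spanning tree. Lageman and Sun \cite{lageman} proved synchronization by means of the gnomonic projection. Switching digraphs are treated in \cite{thunberg} by a lifting method. Zhang and Zhu \cite[Theorem 3.3]{zhang} proved that the synchronization is exponential. They use \cite{lageman} to reach a neighborhood of synchrony, and there they apply a Lyapunov function assembled from left eigenvectors of all the strongly connected components. The supremum of the rates was later found in \cite{peng} from the spectrum of the linearized error equation.

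However, the proof in \cite{zhang} needs separate machinery for the global and the local step. The shortest alternative known to us stays with the gnomonic projection, which turns the model into a consensus system with varying weights \cite[Section 3.2]{thunberg}. One shows that a spherical cap is invariant in order to bound the weights, invokes a theorem on time-varying consensus such as Moreau's \cite{moreau}, and transfers the estimate back to the sphere. The resulting rate depends on the cap, and a further step is needed to remove this dependence.

In this paper, both steps follow from one inequality, Lemma \ref{key}, whose proof keeps a single term of a sum of nonnegative terms. The argument needs no change of coordinates, invariant cap, eigenvector or decomposition of the digraph. Its only outside tool is the series solution of a linear differential equation, and its constants are explicit.

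Several ingredients have precedents. The matrices $E$ and $\Lambda$ below are those of \cite{zhang}. Obtaining contraction from a positive column is the classical idea of Markov and Doeblin; see \cite{seneta}. In discrete time, products of nonnegative matrices and the smallest pairwise inner product are used in \cite{wu,sidorenko}. In particular, Theorem \ref{local}, which assumes nonnegative inner products, is a continuous-time counterpart of \cite[Corollary 1]{wu}. The step that we have not seen elsewhere is the use of a \emph{negative} rank-one lower bound for the Gram matrix, which lets the same inequality cover the whole open hemisphere.

Section 2 fixes the notation and proves a comparison lemma. Section 3 proves the theorem. Section 4 contains an example, and Section 5 concludes.

\section{Preliminaries and Problem Statement}

Let $\mathcal G$ be the digraph on $\{1,\dots,m\}$, $m\ge2$, with an edge from $j$ to $i$ whenever $a_{ij}>0$. The weights are constant. Loops do not affect (\ref{general}), so we take $a_{ii}=0$. The Laplacian $L$ has entries $l_{ij}=-a_{ij}$ for $i\ne j$ and $l_{ii}=\sum_j a_{ij}$. Throughout, $\mathcal G$ has a directed spanning tree, and its root is labelled $1$. Thus there is a directed path from node $1$ to every node.

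All inequalities between vectors or matrices are \emph{entrywise}. We write $\one$ for the all-ones vector, and set
\[
J=\one\one^\T,\qquad \delta=\min_{1\le i\le m}\bigl(\ee^{-kL}\bigr)_{i1}.
\]
The following comparison is standard for cooperative linear systems.

\begin{lemma}\label{compare}
We have $0<\delta\le1$. If $\Lambda(t)\ge0$ is a continuous $m\times m$ matrix function, then the transition matrix $\Phi(t,s)$ of $\dot x=k(\Lambda(t)-L)x$ satisfies, for all $t\ge s$ and all $i$,
\begin{equation}\label{phi}
\Phi(t,s)\ge0,\qquad \Phi(t,s)\one\ge\one,\qquad \Phi_{i1}(s+1,s)\ge\delta .
\end{equation}
\end{lemma}

\begin{proof}
Choose $d$ with $B=dI-kL\ge0$. Then $\ee^{d(t-s)}\Phi(t,s)$ is the transition matrix for the coefficient $B+k\Lambda(t)\ge B$. Its Peano--Baker series, which consists of iterated integrals of products of this coefficient, dominates the series of $\ee^{(t-s)B}$ term by term. Hence
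\[
\Phi(t,s)\ge \ee^{-d(t-s)}\ee^{(t-s)B}=\ee^{-k(t-s)L}\ge0 .
\]
The rows of $\ee^{-k(t-s)L}$ sum to one because $L\one=0$. This proves (\ref{phi}) and $\delta\le1$. A path of length $q\ge0$ from $1$ to $i$ gives $(B^q)_{i1}>0$, so $\delta>0$.
\end{proof}

If $\Omega_i=\Omega$ for all $i$, then replacing $r_i$ by $\ee^{-t\Omega}r_i$ preserves the initial states and all distances, and turns (\ref{general}) into
\begin{equation}\label{model}
\dot r_i=k\sum_{j=1}^m a_{ij}\bigl(r_j-(r_i^\T r_j)r_i\bigr),\qquad \|r_i\|=1,\quad i=1,\dots,m.
\end{equation}
The vector field is tangent to a compact product of spheres, so solutions exist for all time.

\begin{definition}[cf.\ \cite{zhang}]\label{def}
The model \emph{synchronizes exponentially} on a set of initial states if there are a constant $\mu>0$ and a function $\alpha$ on that set such that every solution starting in the set obeys
\[
\|r_i(t)-r_j(t)\|\le\alpha(r(0))\,\ee^{-\mu t}\qquad\text{for all } i,j \text{ and } t\ge0 .
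\]
\end{definition}

The problem is to prove this, with one value of $\mu$, for all initial configurations that lie in some open hemisphere.

\section{Exponential state synchronization}

Fix a solution of (\ref{model}). Let $R$ be the $m\times n$ matrix with rows $r_i^\T$, and let $G=RR^\T$ be the Gram matrix. Define the errors and their maximum by
\[
e_{ij}=1-r_i^\T r_j=\tfrac12\|r_i-r_j\|^2\in[0,2],\qquad D=\max_{i,j}e_{ij}.
\]
Since $r_j-(r_i^\T r_j)r_i=(r_j-r_i)+e_{ij}r_i$, equation (\ref{model}) says that
\[
\dot R=k(\Lambda(t)-L)R,\qquad \Lambda(t)=\operatorname{diag}\Bigl(\sum_j a_{ij}e_{ij}(t)\Bigr)\ge0 .
\]
Along the fixed solution, $\Lambda$ is a given continuous function of time. Therefore
\begin{equation}\label{flow}
R(t)=\Phi(t,s)R(s),\qquad G(t)=\Phi(t,s)\,G(s)\,\Phi(t,s)^\T,
\end{equation}
where $\Phi$ satisfies (\ref{phi}). The next lemma shows how a rank-one lower bound for $G$ improves in one unit of time.

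\begin{lemma}\label{key}
Let $c\in\mathbf R$ and $x\in\mathbf R^m$, and write $\Phi=\Phi(s+1,s)$. If $G(s)\ge c\,xx^\T$, then
\[
G(s+1)\ge c\,(\Phi x)(\Phi x)^\T+\delta^2(1-cx_1^2)\,J .
\]
\end{lemma}

\begin{proof}
The matrix $X=G(s)-c\,xx^\T$ is nonnegative, and $X_{11}=1-cx_1^2$ because $\|r_1\|=1$. By (\ref{flow}) and (\ref{phi}), the $(i,j)$ entry of $G(s+1)-c\,(\Phi x)(\Phi x)^\T=\Phi X\Phi^\T$ is
\[
\sum_{p,q}\Phi_{ip}X_{pq}\Phi_{jq}\ \ge\ \Phi_{i1}X_{11}\Phi_{j1}\ \ge\ \delta^2X_{11}.\qedhere
\]
\end{proof}

We apply the lemma first with $c\ge0$ and then with $c<0$.

\subsection{The case of nonnegative inner products}

\begin{theorem}\label{local}
Let $\mathcal G$ have a directed spanning tree. If a solution of (\ref{model}) satisfies $G(s)\ge0$, that is, $D(s)\le1$, then
\[
D(t)\le \ee^{-\delta^2\lfloor t-s\rfloor}D(s)\qquad\text{for all } t\ge s .
\]
\end{theorem}

\begin{proof}
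Put $c=1-D(s)\ge0$, so that $G(s)\ge c\,\one\one^\T$. By (\ref{flow}) and (\ref{phi}), $G(t)\ge cJ$ for all $t\ge s$. Lemma \ref{key} with $x=\one$, together with $\Phi\one\ge\one$, gives $G(s+1)\ge\bigl(c+\delta^2(1-c)\bigr)J$. These two bounds mean that
\[
D(t)\le D(s)\quad(t\ge s),\qquad D(s+1)\le(1-\delta^2)D(s)\le\ee^{-\delta^2}D(s).
\]
In particular, the hypothesis persists at all later times. Apply the second bound $\lfloor t-s\rfloor$ times, and the first on the remaining interval.
\end{proof}

\subsection{The case of an open hemisphere}

The main result is \cite[Theorem 3.3]{zhang}, with explicit constants.

\begin{theorem}\label{main}
Let $\mathcal G$ have a directed spanning tree, and suppose that $\eta=\min_i v^\T r_i(0)>0$ for some unit vector $v$. Then the solution of (\ref{model}) satisfies
\begin{equation}\label{bound}
\|r_i(t)-r_j(t)\|\le\sqrt2\,\exp\Bigl(1+\frac1{2\eta^2}\Bigr)\,\ee^{-\delta^2t/2}\qquad\text{for all } i,j \text{ and } t\ge0 .
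\end{equation}
\end{theorem}

\begin{proof}
Let $h(t)=R(t)v$. Its entries $v^\T r_i(t)$ lie in $[-1,1]$, so $hh^\T\le J$. By (\ref{flow}), $h(s+1)=\Phi(s+1,s)h(s)$. Put $N=\lceil(\delta\eta)^{-2}\rceil$. We show by induction that
\begin{equation}\label{induction}
G(s)\ge-(N-s)\,\delta^2\,h(s)h(s)^\T,\qquad s=0,1,\dots,N .
\end{equation}
For $s=0$, the entries on the left are at least $-1$, and those on the right are at most $-N\delta^2\eta^2\le-1$. If (\ref{induction}) holds for some $s<N$, apply Lemma \ref{key} with $x=h(s)$ and $c=-(N-s)\delta^2$. Since $1-cx_1^2\ge1$, we get
\[
G(s+1)\ \ge\ c\,h(s+1)h(s+1)^\T+\delta^2J\ \ge\ (c+\delta^2)\,h(s+1)h(s+1)^\T,
\]
which is (\ref{induction}) for $s+1$.

Taking $s=N$ gives $G(N)\ge0$. By Theorem \ref{local} and $\delta\le1$, we have $D(t)\le\ee^{1-\delta^2(t-N)}$ for $t\ge N$. This also holds for $0\le t\le N$, because $D\le2<\ee$. Now (\ref{bound}) follows from $\delta^2N\le1+\eta^{-2}$ and $\|r_i-r_j\|^2\le2D$.
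\end{proof}

Thus Definition \ref{def} holds with $\mu=\delta^2/2$, which depends only on $kL$. Choosing $v$ to maximize $\eta$ makes the prefactor a function of $r(0)$ alone. By the reduction in Section 2, the bound (\ref{bound}) also holds for (\ref{general}) with any common $\Omega$.

\begin{remark}
The convergence result of \cite{lageman}, which is an input to \cite{zhang}, is a consequence here. In (\ref{model}), $\dot r_i$ is the orthogonal projection of $k\sum_j a_{ij}(r_j-r_i)$ onto $r_i^\perp$. So (\ref{bound}) makes $\|\dot r_i\|$ integrable, and all the $r_i$ converge to one point.
\end{remark}

\subsection{A total error function}

The local result of \cite{zhang} is also expressed as a differential inequality for a weighted sum of the errors. Theorem \ref{main} does not need this form. For completeness, we derive it on the explicit neighborhood $D\le1$. The weights here need not be products $\beta_i\beta_j$, as they are in \cite{zhang}.

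\begin{proposition}
Let $\mathcal G$ have a directed spanning tree. There are constants $w_{ij}>0$ and $\gamma>0$, depending only on $kL$, such that $V=\sum_{i\ne j}w_{ij}e_{ij}$ satisfies $\dot V\le-\gamma V$ along (\ref{model}) whenever $D\le1$.
\end{proposition}

\begin{proof}
If $G\ge0$, then $\dot G=k(\Lambda-L)G+kG(\Lambda-L)^\T\ge-k(LG+GL^\T)$. As $LJ=0$, the matrix $E=J-G=(e_{ij})$ satisfies $\dot E\le-k(LE+EL^\T)$. Let $K$ be the matrix of the map $X\mapsto-k(LX+XL^\T)$, indexed by pairs $(i,j)$, and let $H$ be its principal submatrix on the pairs with $i\ne j$. Since $e_{ii}=0$, the vector $z=(e_{ij})_{i\ne j}$ satisfies $\dot z\le Hz$.

With $d$ as in the proof of Lemma \ref{compare}, $K+2dI\ge0$. Comparing power series shows that $\ee^{tH}$ is nonnegative for $t\ge0$ and is bounded by the corresponding submatrix of $\ee^{tK}$. Row $(i,j)$ of $\ee^{K}$ has entries $(\ee^{-kL})_{ip}(\ee^{-kL})_{jq}$. They sum to one, and the entry in the deleted column $(p,q)=(1,1)$ is at least $\delta^2$. Hence the row sums of $\ee^{H}$ are at most $1-\delta^2$, and $\ee^{tH}$ decays exponentially. The vector $w^\T=\int_0^\infty\one^\T\ee^{tH}\,dt$ is therefore finite and positive, and $w^\T H=-\one^\T$. For $V=w^\T z$ we obtain $\dot V\le-\one^\T z\le-V/\max_{i\ne j}w_{ij}$.
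\end{proof}

\section{An example}

This example shows that $D$ can increase inside a hemisphere, which is why the first stage uses the weighted bound (\ref{induction}). Take $m=n=3$, with $a_{21}=a_{31}=1$ and all other weights zero. Choose initial states with the positive definite Gram matrix
\[
G(0)=\begin{bmatrix}1&-1/4&-1/4\\-1/4&1&-1/2\\-1/4&-1/2&1\end{bmatrix}.
\]
Its row sums are $1/2$, $1/4$ and $1/4$. Hence $v=r_1(0)+r_2(0)+r_3(0)$ is a unit vector, and $\eta=1/4$. The largest initial error is $e_{23}(0)=3/2$, and (\ref{model}) gives
\[
\dot e_{23}=-k\,(G_{12}+G_{13})\,e_{23},\qquad\text{so}\qquad \dot e_{23}(0)=3k/4>0 .
\]

For this digraph, $\delta=1-\ee^{-k}$. With $k=\ln2$ we have $\delta=1/2$ and $N=64$. The proof of Theorem \ref{main} thus guarantees nonnegative inner products from time $64$ on, followed by decay of the distances at rate at least $1/8$. These constants are conservative: the angle $\theta$ between $r_1$ and either of the other states obeys $\dot\theta=-k\sin\theta$, so the true rate is $\ln2$.

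\section{Conclusions}

For identical oscillators that start in an open hemisphere, on a fixed digraph with a spanning tree, exponential synchronization follows from two facts. The transition matrix along a solution dominates that of linear consensus, and the root has inner product one with itself. Together they improve a rank-one lower bound for the Gram matrix in each unit of time. The rate obtained is explicit and independent of the initial states, but it is not the sharp rate, for which we refer to \cite{peng}.

\end{document}
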